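# Sample Complexity of Learning a Multivariate Distribution Function from Threshold Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold query reveals only whether a fresh random vector lies below a point chosen by the learner. We study how many such queries are needed to learn a $d$-dimensional distribution function to uniform error $\epsilon$. For arbitrary bivariate distributions on a grid of side $K\ge4/\epsilon$, the answer is $\epsilon^{-3}\{\log^3(1/\epsilon)+\log K\}$, up to a factor $\{\log\log(1/\epsilon)\}^2$. For bounded densities in any fixed dimension, it is of exact order $\epsilon^{-3}\log^{2d-1}(1/\epsilon)$. Hence the factor $\log^{O(d)}(1/\epsilon)$ in the best earlier bound cannot be removed. At fixed accuracy, however, the dependence on $d$ is subexponential: $\exp\{O(d^{1/3}\log^2(d/\epsilon))\}\log K$ queries suffice.

## 1 Introduction

Threshold feedback occurs when a random vector cannot be measured but can be compared once with a chosen point. A broker who posts prices to several traders, for example, may learn only whether all of them accepted. In one dimension this is the current-status model with chosen examination times.

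Let $Y$ be a random vector in $\mathbb R^d$. In each round the learner selects a threshold $Z$, possibly using earlier answers and its own randomness, and observes
$$B=I(Y\le Z)$$
for a new independent copy of $Y$. The inequality is coordinatewise. The aim is to estimate
$$F(x)=P(Y\le x)$$
to error $\epsilon$ at all $x$ simultaneously. With fully observed vectors, $O(d/\epsilon^2)$ samples suffice. Here each sample gives only one coin flip with bias $F(Z)$.

The univariate problem was studied by Meister and Nietert (2021), and Okoroafor et al. (2023) showed that $O(\epsilon^{-3}\log K)$ queries suffice on $K$ points. Gao and Wellner (2013) treated multivariate current-status data, but with one indicator per coordinate and under Hellinger loss. The closest work is Castiglioni et al. (2026a), which introduced the present problem and obtained the bound $\epsilon^{-3}\log^{O(d)}(1/\epsilon)$ on fine grids. Later work concerns regret in two dimensions (Castiglioni et al., 2026b,c). These results leave open whether the logarithmic exponent must grow with $d$, what its value is even for $d=2$, and whether the cost at fixed $\epsilon$ is exponential in $d$.

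This paper answers these three questions. The exponent grows linearly with $d$, it equals 3 when $d=2$, and the cost at fixed $\epsilon$ is subexponential. The main new tool is a query distribution that serves all scales of an arbitrary planar measure at once. Two gaps remain. For unrestricted distributions and $d\ge3$, we only locate the exponent between $2d-1$ and $3d-3$. For large $d$, our lower bound excludes a polynomial in $d$ and $1/\epsilon$ but does not match the upper bound. All results count queries, not running time.

Section 2 defines the estimator and reduces its analysis to an approximation problem. Section 3 gives the three sample-complexity theorems, each followed by its proof.

## 2 Bracket Estimation under Threshold Observation

Let $[K]=\{1,\ldots,K\}$ with $K\ge2$, let $0<\epsilon\le1/2$, and put $L=\log_2(1/\epsilon)$. Define $N(d,K,\epsilon)$ as the least number of queries with which some learner achieves
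$$P\Big\{\sup_x|\widehat F(x)-F(x)|\le\epsilon\Big\}\ge 2/3$$
for every distribution on $[K]^d$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and absolute.

Write $q_z(y)=I(y\le z)$, and let $\nu$ be a probability distribution of target points $x$. A *bracket system* for $\nu$ assigns to $\nu$-almost every $x$ two functions
$$g_x^\pm=\sum_{z\in[K]^d}a_x^\pm(z)q_z,\qquad g_x^-\le q_x\le g_x^+\quad\text{on }[K]^d .$$
Its *width* and *cost* are, respectively,
$$\max_{y\in[K]^d}\int\{g_x^+(y)-g_x^-(y)\}\,d\nu(x),\qquad
\sum_z\Big[\int\{a_x^+(z)^2+a_x^-(z)^2\}\,d\nu(x)\Big]^{1/2}.\tag{1}$$

The cost is a norm of the coefficients, which permits two simplifications. First, thresholds in $[-\infty,\infty]^d$ may be used. On the grid, each such $q_z$ is zero or equals $q_{z'}$ for a grid point $z'$, and merging equal terms does not increase the cost. Second, it suffices to treat $\nu$ with a density on $[1,K+1]^d$. If $\nu$ is supported on the grid, add to $x$ an independent uniform vector in $[0,1)^d$, which leaves $q_x$ unchanged on the grid, and average the resulting brackets over this vector.

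The estimator puts exponential weights on targets whose brackets have been wide. This extends the univariate strategy of Okoroafor et al. (2023). To handle unbounded importance weights we use the function of Catoni (2012),
$$\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2),\qquad e^{\pm\psi(u)}\le1\pm u+u^2/2 .$$

**Lemma 1.** *Suppose that every $\nu$ on $[K]^d$ has a bracket system of width at most $\epsilon$ and cost at most $W$, where $W\ge1$. Then $n=\lceil5W^2\epsilon^{-2}\log(3K^d/\alpha)\rceil$ queries give uniform error at most $5\epsilon$ with probability at least $1-\alpha$.*

*Proof.* Let $\lambda=\epsilon/W^2\le1/2$ and start from $T_x^\pm=0$. In each round take a bracket system for
$$\nu(x)\propto\exp\{(T_x^+-T_x^-)/4\}.$$
Draw $Z$ from the distribution $\pi$ proportional to the summands of the cost in (1), and set
$$\xi_x^\pm=\frac{B\,a_x^\pm(Z)}{\pi(Z)},\qquad s_x=\sum_{z:\pi(z)>0}\frac{a_x^+(z)^2+a_x^-(z)^2}{\pi(z)} .$$
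Then increase $T_x^\pm$ by $\psi(\lambda\xi_x^\pm)\pm\log(1+\lambda^2s_x)$.

Given the past, $E\xi_x^\pm=Eg_x^\pm(Y)$, $E\{(\xi_x^+)^2+(\xi_x^-)^2\}\le s_x$, and $\sum_x\nu(x)s_x\le W^2$. Therefore
$$Ee^{\mp\psi(\lambda\xi_x^\pm)}\le1\mp\lambda F(x)+\lambda^2s_x/2\le e^{\mp\lambda F(x)}(1+\lambda^2s_x).$$
After $n$ rounds, both $e^{n\lambda F(x)-T_x^+}$ and $e^{T_x^--n\lambda F(x)}$ thus have mean at most one.

By the arithmetic–geometric mean inequality, one round multiplies $e^{(T_x^+-T_x^-)/4}$ by at most
$$\tfrac14\big\{e^{\psi(\lambda\xi_x^+)}+e^{-\psi(\lambda\xi_x^-)}+2(1+\lambda^2s_x)\big\}.$$
The conditional mean of this factor, averaged over $\nu$, is at most $1+(\lambda\epsilon+\frac52\lambda^2W^2)/4\le e^{\lambda\epsilon}$. Hence $E\sum_xe^{(T_x^+-T_x^-)/4}\le K^de^{n\lambda\epsilon}$.

Put $h=\log(3K^d/\alpha)$. By Markov's inequality, with probability at least $1-\alpha$, all $x$ satisfy
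$$T_x^--h\le n\lambda F(x)\le T_x^++h,\qquad T_x^+-T_x^-\le4n\lambda\epsilon+4h .$$
The estimator $\widehat F(x)=T_x^+/(n\lambda)$ then has error at most $4\epsilon+5h/(n\lambda)\le5\epsilon$. ∎

**Lemma 2.** *Using $Cd^4\epsilon^{-3}\log(dK)$ queries, and with failure probability at most $1/10$, learning on $[K]^d$ to error $\epsilon$ reduces to learning on $[K']^d$ to error $\epsilon/2$, where $K'=\lceil18d/\epsilon\rceil$.*

*Proof.* In one dimension, divide the line into $2^m$ intervals of equal $\nu$-mass and bracket $q_x$ by the endpoints of the interval containing $x$. The width is at most $2^{-m}$ and the cost is at most $2\cdot2^{m/2}$. Within the stated budget, Lemma 1 therefore estimates every marginal distribution function $F_i$ to error $\gamma=\epsilon/(8d)$. After taking running maxima and clipping, the estimates are nondecreasing and lie in $[0,1]$.

Partition coordinate $i$ into the intervals on which $\lfloor\widehat F_i/\gamma\rfloor$ is constant. Split each interval into its first point and the rest. This gives at most $K'$ ordered classes, and threshold queries on the class indices are threshold queries on $Y$. If $\underline x_i$ is the first point of the interval containing $x_i$, then
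$$0\le F(x)-F(\underline x)\le3d\gamma\le\epsilon/2 .$$
Finally, $F(\underline x)$ is a value of the distribution function of the class indices. ∎

## 3 Sample Complexity

The first theorem concerns arbitrary distributions at high accuracy.

**Theorem 1.** *If $d\ge2$, $L\ge17d$ and $K\ge2d/\epsilon$, then*
$$\frac{c^d}{\epsilon^3}\big\{(L/d)^{2d-1}+\log K\big\}\le N(d,K,\epsilon)\le\frac{C^d}{\epsilon^3}\big\{(L/d)^{3d-3}\log^2L+\log K\big\}.$$
*In particular,*
$$\epsilon^{-3}(L^3+\log K)\lesssim N(2,K,\epsilon)\lesssim\epsilon^{-3}(L^3\log^2L+\log K).$$

*Proof.* Steps 1–3 give the upper bound, and Steps 4–5 give the lower bound.

**Step 1. A planar query measure.** Let $\nu$ have a density on $[1,K+1]^2$. Fix an integer $m\ge1$ and put
$$M=6+4\log(5m),\qquad h=M2^m,\qquad\theta=\frac1{4M}.$$
The dyadic quantiles of the first marginal of $\nu$ define a binary tree of depth $m$. Its nodes $v$ at depth $k$ are intervals, open on the left and closed on the right, which partition the line and satisfy $\nu(v\times\mathbb R)=2^{-k}$. On the second axis define
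$$\rho_v(dt)=h\{\nu(v\times dt)+2^{-k}K^{-1}dt\},\qquad t\in\mathbb R .$$

Querying separately for each level of the tree would lose a factor $m$. We instead let all levels share their queries, in the spirit of fractional cascading (Chazelle and Guibas, 1986). We construct measures $\pi_v$ such that $\pi_{\rm root}=\rho_{\rm root}$ and each $\pi_v$ is the sum of the measures of its two children. For a child $c$ of $v$ and a leaf $\ell\subset v$, write
$$p_c=\frac{d\pi_c}{d\pi_v},\qquad A_v(\ell\mid t)=\frac{d\pi_\ell}{d\pi_v}(t).$$
These densities will be positive and continuous, and the following properties will hold.

(a) $|\pi_v(I)-\rho_v(I)|\le2M$ for every bounded interval $I$.

(b) If $I$ is an interval with $\pi_v(I)\le1$ and $t,t'\in I$, then $p_c(t)\le e^3p_c(t')$ and $A_v(\ell\mid t)\le e^6A_v(\ell\mid t')$.

(c) For every such interval, $\int_Ip_c^{-1}\,d\rho_c\le8eM$.

Let $R_v$ be the antiderivative of $\rho_v$ that vanishes at zero. We construct antiderivatives $S_v$ of $\pi_v$ from the root downward, starting with $S_{\rm root}=R_{\rm root}$. Each will be an increasing homeomorphism of $\mathbb R$. Define
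$$U_v(t)=\int_t^\infty e^{-\{S_v(u)-S_v(t)\}/2}\,dR_v(u),\qquad\Psi_v=R_v-S_v+2\theta U_v,$$
and the mirror image
$$\overline\Psi_v(t)=S_v(t)-R_v(t)+2\theta\int_{-\infty}^te^{-\{S_v(t)-S_v(u)\}/2}\,dR_v(u).$$
The induction hypothesis at depth $k$ is
$$\max(\Psi_v,\overline\Psi_v)\le M-1+k/m .\tag{2}$$
It holds at the root, where both functions equal $4\theta$. It implies $|R_v-S_v|\le M$, and hence (a).

Fix $v$ at depth $k<m$ and label its children 0 and 1. Use $s=S_v(t)$ as the coordinate, so that $S_v(s)=s$. Write
$$R=R_v=R_0+R_1,\qquad\Delta(s)=R(s)-s,\qquad\kappa(s)=\tfrac12e^{-|s|},$$
and define
$$\Lambda=R*\kappa,\qquad\sigma(s)=\frac{s-\theta\Lambda(s)}{1-\theta}.$$
Since $|\Delta|\le M$, we have $|\Lambda(s)-s|\le M$ and $0<\Lambda'=1+\Delta*\kappa'\le1+M$. Consequently,
$$\theta\Lambda'\le\tfrac12,\qquad\tfrac12\le\sigma'\le2,\qquad|\sigma(s)-s|\le\tfrac12 .$$

Spread a unit of mass located at $u$ according to the density
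$$Q(s\mid u)=\theta\kappa(s-u)+(1-\theta)\sigma'(s)\,\kappa\{\sigma(s)-R(u)\}.$$
The first term leaves some mass near $u$, and the second matches quantiles. We have
$$\int Q(s\mid u)\,ds=1,\qquad\int Q(s\mid u)\,dR(u)=\theta\Lambda'(s)+(1-\theta)\sigma'(s)=1 .$$
For $c=0,1$, the function $P_c=R_c\circ R^{-1}$ is nondecreasing and 1-Lipschitz. Put
$$S_c(s)=\theta(R_c*\kappa)(s)+(1-\theta)(P_c*\kappa)\{\sigma(s)\}.\tag{3}$$
Then $S_0(s)+S_1(s)=s$ and
$$p_c(s)=S_c'(s)=\int Q(s\mid u)\,dR_c(u)>0 .$$
Fubini's theorem also gives
$$S_c(s)-R_c(s)=\int\Big\{\int_{-\infty}^sQ(t\mid u)\,dt-I(u\le s)\Big\}\,dR_c(u).\tag{4}$$

We now verify (2) for the children. By symmetry it is enough to bound $\Psi_0$. In (3), use $R_c=P_c\circ R$ and $|R_c(s)-R_c(s-u)|\le|u|+2M$. This gives
$$R_c-S_c\le\theta(1+2M)+(R-\sigma)_++\tfrac12\le\Delta_++2,$$
and likewise $S_c-R_c\le\Delta_-+2$. Thus $|R_c-S_c|\le M+2$, and integration by parts yields $U_0\le2M+6\le3M$. At any $s$ with $\Delta(s)\le M-5$, it follows that
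$$\Psi_0(s)\le M-3+\tfrac32\le M-1 .$$

Suppose instead that $\Delta(s)>M-5$. From $dU_0=\frac12U_0\,dS_0-dR_0$, $dS_0=ds-dS_1$, and the boundedness of $U_0$, we obtain
$$U_0(s)=\int_s^\infty e^{-(u-s)/2}\big\{dR_0(u)+\tfrac12U_0(u)\,dS_1(u)\big\}.$$
Because $\theta U_0\le1$,
$$2\theta\{U_0(s)-U_v(s)\}\le\int_s^\infty e^{-(u-s)/2}\{dS_1(u)-2\theta\,dR_1(u)\}.$$
Also $R_0-S_0=\Delta+S_1-R_1$. Combining these facts with (4) shows that $\Psi_0(s)-\Psi_v(s)$ is at most
$$\int\Big[\int\min\{1,e^{-(t-s)/2}\}Q(t\mid u)\,dt-I(u\le s)-2\theta e^{-(u-s)/2}I(u>s)\Big]dR_1(u).$$

For $u\le s$, the expression in square brackets is nonpositive. For $u>s$, the first term of $Q$ contributes at most $\frac43\theta e^{-(u-s)/2}$, which is absorbed by the last term in the brackets. Since
$$\min\{1,e^{-(t-s)/2}\}\le e^{-\{\sigma(t)-\sigma(s)\}/4},$$
the second term of $Q$ contributes at most $\frac{16}{15}e^{-\{R(u)-\sigma(s)\}/4}$. Integrating over $u>s$ and using $dR_1\le dR$, we find
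$$\Psi_0(s)-\Psi_v(s)\le5e^{-\{R(s)-\sigma(s)\}/4}\le5e^{-(M-6)/4}=1/m .$$
This proves (2).

For (b), note that $\log\kappa$ and $\log\Lambda'$ are 1-Lipschitz. So is $\log\sigma'$, because $\theta\Lambda'\le\frac12$. Hence $\log Q(\cdot\mid u)$ and $\log p_c$ are 3-Lipschitz in $s$, which is the first assertion. Since $p_0+p_1=1$,
$$|(\log p_0)'|=p_1\,|\{\log(p_0/p_1)\}'|\le6p_1 .$$
The oscillation of $\log p_c$ on $I$ is therefore at most $6\pi_{c'}(I)$, where $c'$ is the sibling of $c$. Now $A_v(\ell\mid\cdot)$ is the product of the functions $p_c$ along the path from $v$ to $\ell$, and the measures of the siblings along this path sum to at most $\pi_v$. This gives the second assertion.

Finally, if $\pi_v(I)\le1$, the first term of $Q$ gives $p_c\ge\theta\rho_c(I)/(2e)$ on $I$. Property (c) follows.

**Step 2. Planar brackets.** Fix a target $x$, and let $v_0\supset\cdots\supset v_m$ be the nodes containing $x_1$. Write $v_k'$ for the sibling of $v_k$, and $z(\ell)$ for the right endpoint of a leaf $\ell$. Let $\alpha_k=A_{v_k}(\cdot\mid x_2)$, a distribution on the leaves below $v_k$. Put $\alpha_{-1}=0$ and $v_{-1}=v_0$, and define
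$$b_k(y_1)=\sum_\ell\{\alpha_k(\ell)-\alpha_{k-1}(\ell)\}I\{y_1\le z(\ell)\},\qquad0\le k\le m .$$
These functions sum to $I\{y_1\le z(v_m)\}$.

For $k\ge1$, the distribution $\alpha_{k-1}$ is a mixture of $\alpha_k$ and a distribution on $v_k'$, with weight $\beta_k=p_{v_k}(x_2)$ on the former. The interval $v_k'$ lies entirely on one side of $v_k$. Thus each $b_k$, including $b_0$, has constant sign, is bounded by one in absolute value, and vanishes outside $v_{k-1}$.

Let $I_k^+$ and $I_k^-$ be the closed intervals of $\pi_{v_{k-1}}$-mass one immediately above and below $x_2$, and let $I_k$ be their union. Then
$$\pi_{v_{k-1}}\{t\in I_k^-:t\ge y_2\}\le I(y_2\le x_2)\le\pi_{v_{k-1}}\{t\in I_k^+:t\ge y_2\},\tag{5}$$
with equalities unless $y_2\in I_k$. To define $g_x^+$, replace the indicator in each term of $\sum_kb_k(y_1)I(y_2\le x_2)$ by the side of (5) that makes the term larger. This choice depends only on the sign of $b_k$. To define $g_x^-$, make the opposite choices and subtract $I(y_1\in v_m)$. Then $g_x^-\le q_x\le g_x^+$, and
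$$g_x^+(y)-g_x^-(y)\le I(y_1\in v_m)+\sum_{k=0}^mI(y_1\in v_{k-1},\,y_2\in I_k).$$
For fixed $y$, the $k$th event confines $x_1$ to one node $v$ and $x_2$ to an interval of $\pi_v$-mass two. By (a), its $\nu$-probability is at most $(2+2M)/h\le3\cdot2^{-m}$. The width is therefore at most $(3m+4)2^{-m}$.

The terms $I(y_1\in v_m)$ have total cost at most $2\cdot2^{m/2}$. For the other terms, (a) and the Lebesgue component of $\rho_v$ show that each $I_k^\pm$ has length at most $3K$. It therefore lies in $\Omega=[1-3K,1+4K]$. Let $\Pi$ be the measure on pairs $(\ell,t)$ with $t\in\Omega$ given by $\Pi(\{\ell\}\times dt)=\pi_\ell(dt)$. Its total mass is $\rho_{\rm root}(\Omega)=8h$.

The $k$th term of either bracket equals $\int w_k(\ell,t)\,q_{(z(\ell),t)}\,d\Pi$, where $w_k$ vanishes outside $v_{k-1}$ and
$$w_k(\ell,t)=\frac{\alpha_k(\ell)-\alpha_{k-1}(\ell)}{A_{v_{k-1}}(\ell\mid t)}\,I(t\in I_k^\pm),\qquad\ell\subset v_{k-1}.$$
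By (b), $|w_k|\le e^6f_k$, where $f_0=I(t\in I_0)$ and
$$f_k=I(t\in I_k)\Big\{\frac{1-\beta_k}{\beta_k}I(\ell\subset v_k)+I(\ell\subset v_k')\Big\},\qquad k\ge1 .$$
We have $\int f_0^2\,d\Pi=2$, and (b) gives $\int f_k^2\,d\Pi\lesssim1/\beta_k$.

If $j>k\ge1$, then $I_k\subset I_j$. Applying (b) on $I_j^\pm$ gives
$$\int f_kf_j\,d\Pi\le\frac1{\beta_k}\Big\{\frac{1-\beta_j}{\beta_j}\pi_{v_j}(I_k)+\pi_{v_j'}(I_k)\Big\}\lesssim\frac{\pi_{v_j'}(I_k)}{\beta_k}.$$
Moreover, $\sum_{j>k}\pi_{v_j'}(I_k)\le\pi_{v_k}(I_k)\lesssim\beta_k$. Hence
$$\int\Big(\sum_{k=0}^m|w_k|\Big)^2d\Pi\lesssim\sum_{k=1}^m\frac1{\beta_k}.$$

For each $v$ at depth $k-1$, cover $[1,K+1]$ by intervals of $\pi_v$-mass one. At most $2h+2^{k-1}$ intervals are needed in total, because these measures sum to $\rho_{\rm root}$. Since $\nu(c\times dt)\le\rho_c(dt)/h$, property (c) yields $\int\beta_k^{-1}d\nu(x)\lesssim M$. The Minkowski and Cauchy–Schwarz inequalities now bound the squared cost by a constant times
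$$2^m+8h\cdot mM\lesssim mM^22^m .$$

Apply this construction with $m+\lceil\log_2(m+1)\rceil+5$ in place of $m$. For every integer $m\ge0$, we obtain a planar bracket system with
$$\text{width}\le2^{-m},\qquad\text{cost}\le G(m)2^{m/2},\qquad G(m)=C(m+1)\log(m+2)\ge2 .\tag{6}$$

**Step 3. Higher dimensions.** We use the range-tree decomposition of Bentley (1980); a dyadic decomposition of this kind is also used by Castiglioni et al. (2026a). We claim that in dimension $r+2$, both bounds in (6) hold after multiplication by $\binom{m+r}{r}$.

Suppose this is known for $r-1$. Form the quantile tree of depth $m$ on the first coordinate, and let $\tilde x,\tilde y$ denote the remaining coordinates. Then
$$0\le q_x(y)-\sum_{k:\ v_k\text{ is a right child}}I(y_1\in v_k')\,q_{\tilde x}(\tilde y)\le I(y_1\in v_m).$$
For each right child $v$ at depth $k$, bracket $q_{\tilde x}$ using the induction hypothesis, with parameter $m-k$, for the conditional law of $\tilde x$ given $x_1\in v$.

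A given $y_1$ lies in at most one left child at each depth. Thus depth $k$ adds at most $\binom{m-k+r-1}{r-1}2^{-m}$ to the width. There are $2^{k-1}$ right children. Restricting $\nu$ to one of them multiplies the cost by $2^{-k/2}$, and the factor $I(y_1\in v_k')$, a difference of two threshold functions, at most doubles it. Thus depth $k$ adds at most $\binom{m-k+r-1}{r-1}G(m)2^{m/2}$ to the cost. The remainder adds $2^{-m}$ to the width and at most $2\cdot2^{m/2}$ to the cost. The claim follows from
$$1+\sum_{k=1}^m\binom{m-k+r-1}{r-1}\le\binom{m+r}{r}.$$

Take $r=d-2$ and the least $m$ with $\binom{m+r}{r}2^{-m}\le\epsilon/10$. Evaluating $\sum_j\binom{j+r}{r}u^j=(1-u)^{-r-1}$ at $u=2^{-1/2}$ gives $\binom{m+r}{r}\le2^{m/2}4^{r+1}$. Hence $m\lesssim L$ and $\binom{m+r}{r}\le(CL/d)^{d-2}$. By minimality, $2^m\le20\binom{m+r}{r}/\epsilon$, so the squared cost is at most
$$C^d\epsilon^{-1}(L/d)^{3d-4}\log^2L .$$
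Apply Lemma 2, followed by Lemma 1 with $\alpha=1/10$. Since $\log K'\lesssim L$, the upper bound follows.

**Step 4. A lower bound for bounded densities.** We show that, for $d\ge1$ and $L\ge16d$, learning distributions on $[0,1]^d$ with density at most 2 requires
$$n\ge c^d\epsilon^{-3}(L/d)^{2d-1}\tag{7}$$
adaptive queries. As in the method of Roth (1954), we superpose boxes of equal volume and all dyadic shapes.

Put $D_m=\binom{m+d-1}{d-1}$, and take the largest $m$ with $16^{-d}4^{-m}D_m>2\epsilon$. Write $D=D_m$, $\eta=16^{-d}4^{-m}$ and $J=2^m$. Then
$$m\ge L/4\ge4,\qquad2\epsilon<\eta D\le8\epsilon .$$
Cut $[1/4,3/4]^d$ along the first coordinate into $J$ equal boxes $\mathcal B_j$. A *random center* of $\mathcal B_j$ is a uniform point in the concentric box with half its side lengths. This smaller box has volume $4^{-d}/J$.

Let $\phi(u)=\min\{1,2(1-|u|)_+\}$. For each $k\in\mathbb N_0^d$ with $\sum_i k_i=m$, put $r_{k,1}=2^{-k_1}/(8J)$ and $r_{k,i}=2^{-k_i}/8$ for $i\ge2$. For a center $x$ of $\mathcal B_j$, define
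$$H_x(z)=\eta\sum_k\prod_{i=1}^d\phi\Big(\frac{z_i-x_i}{r_{k,i}}\Big).$$
This function vanishes outside the interior of $\mathcal B_j$, and $H_x(x)=\eta D$.

The mixed derivative $\partial_1\cdots\partial_d$ of its $k$th term has absolute value one on the set where $r_{k,i}/2<|z_i-x_i|<r_{k,i}$ for all $i$, and vanishes almost everywhere else. These sets are disjoint. Adding at most one $H_x$ per box to $\prod_iz_i$ therefore gives a distribution function with density in $[0,2]$. Its values on $[1/4,3/4]^d$ lie in $[4^{-d},3/4]$.

The supports of terms $k$ and $k'$ overlap in volume $4^d\eta\,2^{-\|k-k'\|_1/2}$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we get $\int H_x^2\le24^d\eta^3D$. As $H_x(z)$ depends only on $z-x$, a random center of $\mathcal B_j$ satisfies
$$E_xH_x(z)^2\le96^dJ\eta^3D\;I(z\in\operatorname{int}\mathcal B_j).\tag{8}$$

Choose a uniform set $S$ of $J/2$ boxes, a uniform box $j\notin S$, and independent random centers. Let $\mathbb P$ be the joint law of these choices and the learner's transcript when the boxes in $S$ are perturbed. Let $\mathbb P'$ be the joint law when the boxes in $S\cup\{j\}$ are perturbed.

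Let $\widehat S$ be the set of boxes on which $\sup|\widehat F(z)-\prod_iz_i|>\epsilon$. A successful learner has $\mathbb P(\widehat S=S)\ge2/3$. Under $\mathbb P'$, given $S\cup\{j\}$ and the transcript, the index $j$ is uniform in $S\cup\{j\}$. Hence $\mathbb P'(\widehat S=S)\le2/J$. By data processing,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\tfrac23\log(J/2)-\log2\ge cm .$$

The divergence from Bernoulli$(p)$ to Bernoulli$(q)$ is at most $(p-q)^2/\{q(1-q)\}$. Under $\mathbb P$, given $S$, the transcript is independent of $j$ and its center. The chain rule and (8) thus give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le n\cdot4^{d+1}\cdot\frac2J\cdot96^dJ\eta^3D\le C^dn\epsilon^3/D^2 .$$
Since $D\ge(m/d)^{d-1}$, inequality (7) follows.

A learner for $[K]^d$ can be run on $\lceil KY\rceil$. For densities bounded by 2, rounding changes $F$ by at most $2d/K\le\epsilon$. Applying (7) at accuracy $2\epsilon$ gives the first term of the lower bound.

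**Step 5. Dependence on the grid.** If $K<\epsilon^{-2}$, Step 4 already covers the term $\log K$ after decreasing $c$. Otherwise, set all coordinates except the first equal to one. Choose $J=\lfloor1/(6\epsilon)\rfloor$ disjoint intervals in $\{2,\ldots,K-1\}$, each containing at least $\sqrt K$ points. Put an atom of mass $3\epsilon$ at a uniform point of each interval, and divide the remaining mass equally between 1 and $K$.

Distinct choices give distribution functions at uniform distance exactly $3\epsilon$, so a successful learner recovers all the atoms. Every nontrivial query has success probability in $[1/4,3/4]$, and hence divergence at most $48\epsilon^2$ between any two choices. Fano's inequality gives
$$48n\epsilon^2\ge\tfrac13J\log K-\log2 .$$
Thus $n\gtrsim\epsilon^{-3}\log K$, and Theorem 1 is proved. ∎

For bounded densities, the lower bound is attained in every dimension.

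**Theorem 2.** *Fix $d\ge1$. As $\epsilon\to0$, the optimal number of queries for distributions on $[0,1]^d$ with density at most 2 is of order*
$$\epsilon^{-3}\log^{2d-1}(1/\epsilon).$$
*Independent uniform thresholds attain this order.*

*Proof.* Constants may depend on $d$. The lower bound is (7). For the upper bound we use a standard hyperbolic wavelet projection; see, for example, Neumann (2000).

Let $\mathcal A_j$ average a univariate function over dyadic intervals of length $2^{-j}$, with $\mathcal A_{-1}=0$. Put $\mathcal P_k=\bigotimes_i(\mathcal A_{k_i}-\mathcal A_{k_i-1})$ and $|k|=\sum_ik_i$. Applied to $z\mapsto I(y\le z)$, the operator $\mathcal A_j-\mathcal A_{j-1}$ gives a function bounded by one. At any fixed $z$, this function vanishes except for a set of $y$ of length at most $2^{1-j}$. Consequently $\|\mathcal P_kF\|_\infty\lesssim2^{-|k|}$. Since $F$ is continuous, $F=\sum_k\mathcal P_kF$, and
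$$\Big\|F-\sum_{|k|\le m}\mathcal P_kF\Big\|_\infty\lesssim m^{d-1}2^{-m}.$$
This is at most $\epsilon/2$ for some $m$ with $2^m\asymp L^{d-1}/\epsilon$.

Let $\mathcal K(x,z)$ be the kernel of $\sum_{|k|\le m}\mathcal P_k$. The kernel of $\mathcal P_k$ is bounded by $2^{|k|}$, and these projections are mutually orthogonal. Hence both $|\mathcal K(x,z)|$ and $\int\mathcal K(x,z)^2dz=\mathcal K(x,x)$ are at most
$$V=\sum_{|k|\le m}2^{|k|}\lesssim L^{2d-2}/\epsilon .$$
With independent uniform $Z_i$, the estimator $n^{-1}\sum_iB_i\mathcal K(x,Z_i)$ is unbiased for the projection. It is constant on each of $2^{md}$ cubes. Bernstein's inequality and a union bound show that $n\asymp VL/\epsilon^2$ makes its uniform stochastic error at most $\epsilon/2$ with probability at least $2/3$. ∎

The last theorem concerns large dimensions.

**Theorem 3.** *For all $d$, $K$ and $\epsilon\le1/2$,*
$$N(d,K,\epsilon)\le\exp\{Cd^{1/3}\log^2(d/\epsilon)\}\log K .$$
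*If $2\le k\le d$ and $\epsilon<2^{-k-1}$, then $N(d,2,\epsilon)\ge\frac15\binom dk$. In particular, no bound polynomial in $d$ and $1/\epsilon$ holds.*

The upper bound combines a sparsification step in the style of Babai et al. (1986) with Chebyshev approximation of a conjunction (Nisan and Szegedy, 1994). Diakonikolas et al. (2025) obtained the exponent $1/3$ from a similar balance for agnostic learning of Boolean disjunctions with general statistical queries. Here the coordinates are ordered, and only threshold queries are available. The passage from lower to upper brackets follows Bazzi (2009).

*Proof.* Say that a family of functions on $[K]^d$ has *weight* at most $W$ if there is one $\omega\ge0$ with $\sum_z\omega(z)\le W$ such that every member equals $\sum_za(z)q_z$ for some $|a|\le\omega$. Weights are subadditive under sums and unions. They are submultiplicative under products, because $q_zq_{z'}=q_{z\wedge z'}$.

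Fix a distribution $\mu$ on $[K]^d$. We construct brackets for all $x$, forming a family of weight at most
$$W=\exp\{Cd^{1/3}\log^2(dK/\epsilon)\},\tag{9}$$
such that $\int(g_x^+-g_x^-)\,d\mu\le\epsilon$. Put
$$\delta=\frac{\epsilon}{8d},\qquad t=\lceil d^{1/3}\rceil,\qquad r=\lceil2d/t\rceil,\qquad V_a(y)=\#\{i:y_i>a_i\}.$$

First we find a small set $\mathcal C\subset[K]^d$ such that each $x$ has some $a\in\mathcal C$ with
$$a\le x,\qquad\mu\{y\le x:V_a(y)>r\}\le2\delta .\tag{10}$$
There are at most $K^{2d}$ events of this form. By Hoeffding's inequality, some empirical measure $\mu'$ on $n_0\lesssim\delta^{-2}d\log K$ points approximates all their probabilities within $\delta$.

Given $x$, start from $a=(1,\ldots,1)$ and let $H=\{y\le x:V_a(y)>r\}$. If $\mu'(H)>0$, draw $t+1$ independent points from $\mu'(\cdot\mid H)$. In each coordinate, the last point strictly exceeds all the others with probability at most $1/(t+1)$. Hence some $t$ points have a coordinatewise maximum $b\le x$ with $\int V_b\,d\mu'(\cdot\mid H)\le r/2$. By Markov's inequality, replacing $a$ by $a\vee b$ at least halves $\mu'(H)$.

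After at most $\lceil\log_2(1/\delta)\rceil$ repetitions, (10) holds. The resulting $a$ is determined by at most $t\lceil\log_2(1/\delta)\rceil$ of the $n_0$ points. Thus
$$\log|\mathcal C|\lesssim d^{1/3}\log^2(dK/\epsilon).$$

Next let $R=20r$ and $k=\lceil\sqrt R\log(2/\delta)\rceil$. With $T_k$ the Chebyshev polynomial, define
$$p(v)=\frac{T_k\{(R+1-2v)/(R-1)\}}{T_k\{(R+1)/(R-1)\}},\qquad
\varphi(v)=e^{-kv/r}\sum_{j=0}^{4k}\frac{(kv/r)^j}{j!}.$$
The denominator of $p$ is at least $\frac12e^{2k/\sqrt R}\ge1/\delta$. Therefore $p(0)=1$, $|p|\le\delta$ on $[1,R]$, and $|p(v)|\le(8v/R)^k$ for $v\ge R$.

The function $\varphi$ is a Poisson lower-tail probability, so it is decreasing and lies in $[0,1]$. Chernoff's bounds give
$$1-\varphi(v)\le e^{-2k}\le\delta\quad\text{for }v\le r,\qquad\varphi(v)\le16^ke^{-kv/(2r)}\quad\text{for }v\ge0 .$$
For $u=v/R\ge1$, it follows that $\varphi(v)|p(v)|\le(128ue^{-10u})^k\le\delta$.

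With $a$ chosen as in (10), set
$$g_x^-=\varphi(V_a)\,p(V_x)-\delta .$$
Since $V_x\le V_a$, the product has absolute value at most $\delta$ when $V_x\ge1$. It equals $\varphi(V_a)$ when $V_x=0$. Hence
$$0\le q_x(y)-g_x^-(y)\le2\delta+I\{y\le x,\ V_a(y)>r\},$$
and the $\mu$-mean of this difference is at most $4\delta$.

Let $x^{(i)}=(x_1,\ldots,x_{i-1},K,\ldots,K)$. Splitting according to the first violated coordinate gives
$$q_x(y)=1-\sum_{i=1}^dI(y_i>x_i)\,q_{x^{(i)}}(y).$$
Replacing each $q_{x^{(i)}}$ by $g^-_{x^{(i)}}$ defines $g_x^+\ge q_x$, and
$$\int(g_x^+-g_x^-)\,d\mu\le4(d+1)\delta\le\epsilon .$$

It remains to check the weight. The families $\{V_a\}$ and $\{I(y_i>x_i)\}$ each have weight at most $2dK$. Since $p(0)=1$ and all roots of $p$ lie in $[1,R]$, the family $\{p(V_x)\}$ has weight at most $(1+2dK)^k$. The polynomial factors in $\varphi(V_a)$ have weight at most $e(2dKk)^{4k}$. Finally,
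$$e^{-kV_a(y)/r}=\prod_{i=1}^d\big\{e^{-k/r}+(1-e^{-k/r})I(y_i\le a_i)\big\}$$
has weight at most one for each $a$, so these functions for $a\in\mathcal C$ have weight at most $|\mathcal C|$. Combining these bounds gives (9).

Now fix $\nu$ on $[K]^d$. The coefficient arrays that define brackets and satisfy $\sum_z\max_{x,\pm}|a_x^\pm(z)|\le W$ form a compact convex set. The quantity $\iint(g_x^+-g_x^-)\,d\mu\,d\nu$ is bilinear in the coefficients and $\mu$. By the minimax theorem, a single array makes it at most $\epsilon$ for every $\mu$. This bracket system has width at most $\epsilon$ and cost at most $\sqrt2W$. Using it on the grid $[K']^d$ with $\epsilon/10$ in place of $\epsilon$, Lemmas 1 and 2 give the upper bound.

For the lower bound we use the parity family familiar from statistical-query learning (Kearns, 1998). Let $\mu_0$ be uniform on $\{1,2\}^d$. For each set $S$ of $k$ coordinates, let $\mu_S$ have density $1+\prod_{i\in S}(3-2y_i)$ relative to $\mu_0$. A query that requires $y_i=1$ exactly for $i\in T$ has success probability $2^{-|T|}$ under $\mu_0$, and $2^{-|T|}\{1+I(S\subset T)\}$ under $\mu_S$. The Bernoulli divergence is at most $2^{-|T|}I(S\subset T)$. Its average over $S$ is at most
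$$2^{-|T|}\binom{|T|}{k}\Big/\binom dk\le1\Big/\binom dk .$$
By the chain rule, some $S$ has transcript divergence at most $n/\binom dk$. The two distribution functions are at distance $2^{-k}>2\epsilon$, so a successful learner distinguishes them with both error probabilities at most $1/3$. This requires divergence at least $\frac13\log2>\frac15$. Taking $k=\lfloor\log_2d\rfloor$ and $\epsilon=1/(4d)$ excludes a polynomial bound. ∎

## References

Babai, L., Frankl, P., and Simon, J. (1986). Complexity classes in communication complexity theory. *Proceedings of FOCS*.

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 38.

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23.

Castiglioni, M., Lunghi, A., and Marchesi, A. (2026a). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

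Castiglioni, M., Lunghi, A., and Marchesi, A. (2026b). Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258.

Castiglioni, M., Lunghi, A., and Marchesi, A. (2026c). Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Chazelle, B. and Guibas, L. J. (1986). Fractional cascading: I. A data structuring technique. *Algorithmica*, 1.

Diakonikolas, I., Kane, D. M., and Ren, L. (2025). Faster algorithms for agnostically learning disjunctions and their implications. *Proceedings of COLT*.

Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics*, 7.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

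Meister, M. and Nietert, S. (2021). Learning with comparison feedback: online estimation of sample statistics. *Proceedings of ALT*.

Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. (2023). Non-stochastic CDF estimation using threshold queries. *Proceedings of SODA*.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika*, 1.
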